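# Instance-Optimal Quantum Monte Carlo Tree Search with Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Hu and Zhou (2026) gave a quantum algorithm for identifying a near-optimal move in a game tree with stochastic leaves. Their upper and lower query bounds agree, up to logarithms, on a special class of instances, and they left the general case open. We settle it for every tree. The governing quantity is the price $\Gamma$ of the cheapest certificate for a move, which is given by a recursion on the tree. Every algorithm with error probability $\delta\le1/4$ needs $\Omega(\Gamma\log(1/\delta))$ expected queries. A single algorithm attains this bound up to an additive term that does not depend on $\delta$ and is necessary, up to logarithms, in the worst case. We also determine the exact optimal coefficient of $\log(1/\delta)$ as $\delta\to0$. It is the value of an extremal problem for trigonometric polynomials, it lies between $\Gamma/2$ and $\Gamma$, and one algorithm attains it on all instances. On complete trees of even depth with $L$ leaves, the worst-case coefficient improves from order $L/\epsilon$ to order $\sqrt L/\epsilon$.

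## 1. Introduction

Monte Carlo tree search (MCTS) chooses a move from noisy evaluations of positions deep in a game tree. In the fixed-confidence formulation of Kaufmann and Koolen (2017), the tree is given and its $L$ leaves have unknown means. The task is to output an $\epsilon$-optimal root move with error probability at most $\delta$, using few evaluations.

Hu, Hu and Zhou (2026), cited below as HHZ, equip each leaf with a quantum oracle. With probability $1-\delta$, their elimination algorithm QMCTS makes
$$
O\Big(\sum_{\ell\in\mathcal L}\frac1{d_{\ell,\epsilon}}\Big[\log\frac{2L}\delta+\log\Big(2+\log_2\frac1{d_{\ell,\epsilon}}\Big)\Big]\Big)\tag{1}
$$
queries, where $d_{\ell,\epsilon}$ is a gap attached to leaf $\ell$. Their lower bound sums $\log(1/\delta)/d_{\ell,\epsilon}$ only over "pivotal" leaves. These must lie in disjoint blocks of bounded size, each able to change the root decision on its own. HHZ list the gap between the two bounds as an open problem: *What is the query complexity of quantum MCTS on an arbitrary instance?*

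There are three obstacles to answering this question.

- **Choice of Certificate.** A move can be justified by many sets of leaves and at many thresholds. The gaps $d_{\ell,\epsilon}$ do not account for this choice.
- **Joint Perturbations.** Changing the root decision may require moving many leaves by different amounts. A lower bound must weigh the random number of queries to each of them separately.
- **Absence of a Two-Point Divergence.** Two known unitaries can be distinguished without error in finitely many queries (Acín 2001). The factor $\log(1/\delta)$ therefore has to come from a continuum of alternatives.

Our contributions are as follows.

- We define a certificate price $\Gamma(\mu)$, which is $O(\sum_\ell1/d_{\ell,\epsilon})$ and can be polynomially smaller in $L$. For $\epsilon\le1/2$, we give an algorithm with expected cost $O(\Gamma[\log(1/\delta)+L\log L+\log\log(3+\Gamma)])$ (Theorem 2).
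- We prove the lower bound $\Omega(\Gamma\log(1/\delta))$ for every tree, every instance and every $\delta\le1/4$, with a universal constant (Theorem 3). An additive term of order $\Gamma L$ cannot be avoided in general (Proposition 2).
- We determine the exact asymptotic complexity $T^\star(\mu)\log(1/\delta)$, give an algorithm that attains it on all instances, and prove $\Gamma/2\le T^\star\le\Gamma$ (Theorem 4). Both constants are best possible. To our knowledge, the exact coefficient is new even for two arms.

Two lines of earlier work are closest to ours.

**Best Arm Identification.** The exact classical complexity is due to Garivier and Kaufmann (2016), building on the change-of-measure inequality of Kaufmann et al. (2016). Degenne and Koolen (2019) extended it to problems with several correct answers. Our algorithms use the guess-and-verify design of Chernoff (1959) and Karnin (2016). Quantum best arm identification was studied by Wang et al. (2021) with superposition queries over arms, and by Wang et al. (2025) with weaker oracles.

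Lower bounds of order $\log(1/\delta)$ for quantum tests were proved by Mande and de Wolf (2026), Liu et al. (2026), HHZ, and Liu and Wang (2026). They concern one unknown parameter and hold up to constant factors. Exact error exponents for two-sided estimation of one phase were obtained with shaped input states by Imai and Hayashi (2009) and Meyer et al. (2023). Our Fourier test is a multivariate form of that technique.

**Monte Carlo Tree Search.** Kaufmann and Koolen (2017) and Huang et al. (2017) gave classical algorithms and lower bounds in the form of optimization problems. From Huang et al. we take the notion of proof sets and the description of alternatives by a threshold and two proof sets. For comparing the root value with a *given* threshold, Nameki et al. (2026) solved the classical allocation problem by a recursion. It is recursion (3) below, with the Kullback–Leibler divergence in place of our rate $I$. The quantum game-tree algorithms of Cleve et al. (2007) and Raat et al. (2026) query leaves in superposition, which the model of HHZ does not provide.

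## 2. Quantum Monte Carlo Tree Search

This section fixes the model and defines the two complexity measures. Logarithms are natural. Constants in $O$, $\Omega$ and $\asymp$ are universal, except in limits where the instance is held fixed.

### 2.1. Preliminaries on Quantum Computing

Let $R(\theta)$ be the plane rotation by $\theta$. Its eigenvectors $|e_\pm\rangle=(|0\rangle\mp i|1\rangle)/\sqrt2$ have eigenvalues $e^{\pm i\theta}$. Let $U$ be a one-qubit unitary with $U|0\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$ and $0<\theta<\pi/2$. Then $U=R(\theta)D$ for a diagonal unitary $D$. Moreover $UZU^\dagger Z=R(2\theta)$, where $Z=\mathrm{diag}(1,-1)$. A controlled $R(2\theta)$ thus costs two calls, since only the $Z$ gates need a control.

We use amplitude estimation (Brassard et al. 2002) followed by a median.

**Lemma 1.** *For $h\in(0,1]$ and $\eta\in(0,1/2]$, a procedure $\mathrm{AE}(U,h,\eta)$ makes $O(h^{-1}\log(1/\eta))$ calls to $U$ and $U^\dagger$ and returns $\widehat\theta\in[0,\pi/2]$ with $\mathbb P(|\widehat\theta-\theta|>h)\le\eta$.*

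For a trigonometric polynomial $p(\lambda)=\sum_{k\in\mathbb Z^L}c_ke^{ik\cdot\lambda}$, let $\deg_\ell p$ be the largest $|k_\ell|$ that occurs, and put $\deg p=\sum_\ell\deg_\ell p$. Write $\|p\|_S=\sup_S|p|$ and $\|p\|=\|p\|_{\mathbb R^L}$.

### 2.2. Problem Formulation

Each internal node of a finite tree is labeled MAX or MIN. The root $s_0$ is a MAX node with at least two children, called *moves*. The leaves form a set $\mathcal L$ of size $L$ and have means $\mu\in(0,1)^L$. The value $V_v$ of a node is its mean if it is a leaf, and otherwise the maximum or minimum of the values of its children. For $\epsilon\in[0,1)$, a move $s$ is *$\epsilon$-optimal* if $V_s\ge V_{s_0}-\epsilon$.

Let $\Delta_\star$ be the difference between the two largest move values. Let $\Delta_\ell$ be the largest absolute change of value along an edge of the path from $s_0$ to $\ell$. The gap in (1) is $d_{\ell,\epsilon}=\Delta_\ell\vee\Delta_\star\vee\epsilon$. Complexity bounds are stated for $\delta\in(0,1/4]$ and instances with $\Delta_\star+\epsilon>0$.

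**Definition 1 (Quantum oracle model).** Leaf $\ell$ has a one-qubit unitary $U_\ell$ with $U_\ell|0\rangle=\sqrt{1-\mu_\ell}|0\rangle+\sqrt{\mu_\ell}|1\rangle$. A query is one call to $U_\ell$ or $U_\ell^\dagger$, possibly controlled, where $\ell$ is chosen from earlier measurement outcomes. Between queries, the algorithm may apply any oracle-independent operation or discrete measurement to its quantum memory.

Let $N_\ell$ count the queries to $\ell$ and let $\tau=\sum_\ell N_\ell$, with $\tau=\infty$ if the algorithm never stops. An algorithm is *$(\epsilon,\delta)$-correct* if, for all means and oracles, it outputs a move $\widehat s$ that is not $\epsilon$-optimal with probability at most $\delta$.

We work with the angles $\theta_\ell=\arcsin\sqrt{\mu_\ell}$ and write $\lambda$ for a generic angle vector. For $0<\alpha<x\le\pi$, define the *rate*
$$
I(x,\alpha)=2\int_\alpha^x\sqrt{\frac{\sin\frac{x-y}2\,\sin\frac{x+y-\alpha}2}{\sin\frac y2\,\sin\frac{y-\alpha}2}}\;dy.\tag{2}
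$$
Set $I(x,0)=\infty$, and set $I(x,\alpha)=0$ if $\alpha>0$ and $x\le\alpha$. The rate will turn out to be the best error exponent per query for excluding the interval $[0,\alpha]$ when the true angle is $x$.

**Lemma 2.**

*(a) For $0<\alpha<x\le\pi/2$, we have $I(x,\alpha)\asymp x\log(x/\alpha)\ge x-\alpha$.*

*(b) For $0<x<\pi/2$, the map $I(x,\cdot):[0,\pi/2]\to[0,\infty]$ is continuous.*

*(c) As $x\downarrow\alpha$, we have $I(x,\alpha)/(x-\alpha)\to\pi$, locally uniformly in $\alpha\in(0,\pi)$.*

A *lower proof set* of a node $v$ is the set of leaves reached from $v$ by keeping one child of each MAX node and all children of each MIN node. An *upper proof set* is defined with the labels exchanged. By induction,
$$V_v=\max_{P\text{ lower}}\ \min_{\ell\in P}\mu_\ell=\min_{P\text{ upper}}\ \max_{\ell\in P}\mu_\ell .$$
For $t\in[0,1-\epsilon]$, put $\alpha(t)=\arcsin\sqrt t$ and $\beta(t)=\arcsin\sqrt{1-\epsilon-t}$.

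**Definition 2 (Certificate price).** A *certificate* $(s,t,P)$ consists of a move $s$, a threshold $t\in[0,1-\epsilon]$, and the union $P$ of a lower proof set of $s$ and an upper proof set of every other move. For $\ell\in P$, define
$$
(x_\ell(\lambda),\alpha_\ell)=\begin{cases}(\lambda_\ell,\ \alpha(t)),&\ell\text{ is in the subtree of }s,\\ (\pi/2-\lambda_\ell,\ \beta(t)),&\text{otherwise},\end{cases}
$$
and write $x_\ell=x_\ell(\theta)$. The *claim* at $\ell$ is the inequality $x_\ell\ge\alpha_\ell$. The *price* of the certificate is $\sum_{\ell\in P}1/I(x_\ell,\alpha_\ell)$, and $\Gamma(\mu)$ is the smallest price.

The claims say that $\mu_\ell\ge t$ under $s$ and $\mu_\ell\le t+\epsilon$ elsewhere. If they all hold, then $s$ is $\epsilon$-optimal.

To compute $\Gamma$, set $A_\ell(t)=1/I(\theta_\ell,\alpha(t))$ and $B_\ell(t)=1/I(\pi/2-\theta_\ell,\beta(t))$ at the leaves. At a node $v$ with children $c$, set
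$$
(A_v,B_v)=\begin{cases}(\min_cA_c,\ \sum_cB_c),&v\text{ is a MAX node},\\ (\sum_cA_c,\ \min_cB_c),&v\text{ is a MIN node}.\end{cases}\tag{3}
$$
Then, with $s$ and $s'$ ranging over moves,
$$
\Gamma(\mu)=\min_s\ \min_{0\le t\le1-\epsilon}\Big[A_s(t)+\sum_{s'\ne s}B_{s'}(t)\Big].\tag{4}
$$
The minimum is attained by Lemma 2(b). It is positive because $\alpha(t)$ and $\beta(t)$ never vanish together.

**Definition 3 (Quantum characteristic time).** Let $K_s\subset(0,\pi/2)^L$ be the set of angle vectors at which the move $s$ is not $\epsilon$-optimal. Define
$$
T^\star(\mu)=\min_s\ \inf\Big\{\frac{\deg p}{2\log(1/\|p\|_{K_s})}\ :\ |p(\theta)|=\|p\|=1,\ \|p\|_{K_s}<1\Big\},\tag{5}
$$
where $p$ ranges over trigonometric polynomials and $\inf\emptyset=\infty$.

## 3. Quantum Algorithm and Query Complexity Analysis

We describe two algorithms and then state their guarantees and the lower bounds. All proofs are in the appendices.

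### 3.1. Quantum Algorithm Design

The first algorithm uses low-confidence estimates to find a cheap certificate. It then verifies only the leaves of that certificate at high confidence, using the following test. In the test, $x$ denotes either $\theta_\ell$ or $\pi/2-\theta_\ell$.

**Lemma 3.** *For $0<\alpha<y\le\pi/2$ and $\zeta,\eta\in(0,1/2]$, a procedure $\mathrm{Test}(\ell,\alpha,y,\zeta,\eta)$ makes*
$$O\Big(\frac{\log(1/\zeta)}{I(y,\alpha)}+\frac{\log(1/\eta)}{y-\alpha}\Big)$$
*queries. It accepts with probability at most $\zeta$ if $x\le\alpha$, and with probability at least $1-\eta$ if $|x-y|\le(y-\alpha)/4$.*

**Algorithm 1 (Certificate Search).** Put $\eta=1/(16L)$. For $r=1,2,\dots$:

1. Set $\gamma_r=2^{-r}$ and $\zeta_r=\delta/(2r^2)$. Compute $\widehat\theta_\ell=\mathrm{AE}(U_\ell,\gamma_r,\eta)$ for every leaf.
2. Write $\widehat x_\ell=x_\ell(\widehat\theta)$. Call a certificate $(s,t,P)$ *admissible* if $\sum_{\ell\in P}1/I(\widehat x_\ell,\alpha_\ell)\le2^r$, and $\widehat x_\ell\ge\alpha_\ell+4\gamma_r$ for all $\ell\in P$ with $\alpha_\ell>0$.
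3. If an admissible certificate exists, choose one and run $\mathrm{Test}(\ell,\alpha_\ell,\widehat x_\ell,\zeta_r,\eta)$ for all $\ell\in P$ with $\alpha_\ell>0$. If every test accepts, return $s$.

The second algorithm tests all leaves jointly with an entangled state.

**Lemma 4.** *Let $p\ne0$ be a trigonometric polynomial and $N=2\deg p+1$. With at most $\deg p+4L$ queries, one can sample $y\in\frac{2\pi}N\{-\deg p,\dots,\deg p\}^L$ with probability $|p(\theta+y)|^2/Z_p$. The constant $Z_p\ge\|p\|^2$ does not depend on $\theta$.*

The *Fourier test* with parameters $(p,h)$ draws this sample and accepts if $\|y\|_\infty\le h$. Let $q(\lambda)$ be its acceptance probability at $\lambda$, and put $n=\deg p+4L$. A *plan* consists of a move $s$, a Fourier test, and an integer $b\ge4$ such that $q\le e^{-b}$ on $K_s$. Its *cost* is $n/(b-3)$. Whether a triple is a plan does not depend on the unknown instance.

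**Algorithm 2 (Fourier Search).** Put $M=\log(2/\delta)$.

1. Compute $\widehat\theta_\ell=\mathrm{AE}(U_\ell,M^{-1/2},1/(LM))$ for every leaf.
2. Call a plan *eligible* if $n,b\le M^{1/3}$, and $q(\lambda)\ge1-1/b$ whenever $\|\lambda-\widehat\theta\|_\infty\le M^{-1/2}$.
3. If an eligible plan exists, choose one of least cost and run its test $m=\lceil M/(b-3)\rceil$ times. If at least $(1-2/b)m$ runs accept, return $s$.
4. If no move was returned, run Algorithm 1 with error $\delta/2$.

### 3.2. Query Complexity Analysis

We begin with correctness and the upper bound.

**Theorem 1.** *Algorithms 1 and 2 are $(\epsilon,\delta)$-correct.*

**Theorem 2.** *Let $\bar\Gamma=\Gamma(\mu)+(1-\epsilon)^{-1/2}$. Algorithm 1 satisfies*
$$
\mathbb E_\mu[\tau]=O\Big(\bar\Gamma\Big[\log\frac1\delta+L\log L+\log\log(2+\bar\Gamma)\Big]\Big).\tag{6}
$$
*If $\epsilon\le1/2$, then $\bar\Gamma=O(\Gamma(\mu))$.*

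The coefficient of $\log(1/\delta)$ in (1) is a sum over all leaves. The next result bounds $\Gamma$ by the same sum over a single certificate.

**Proposition 1.** *There is a certificate $(s,t,P)$ with $\Gamma(\mu)=O(\sum_{\ell\in P}1/d_{\ell,\epsilon})$.*

At moderate confidence, the additive terms in (6) can exceed (1). For $\epsilon>0$, both guarantees can be had at once. Run Algorithm 1 and QMCTS with error $\delta/2$ each, alternate their queries, and return the first answer.

The lower bound needs no structural assumption.

**Theorem 3.** *There is a universal $c>0$ such that, for every tree, instance and $\delta\le1/4$, every $(\epsilon,\delta)$-correct algorithm satisfies*
$$\mathbb E_\mu[\tau]\ge c\,\Gamma(\mu)\log\frac1\delta .$$

Theorems 2 and 3 together give the following.

**Corollary 1.** *If $\epsilon\le1/2$ and $\log(1/\delta)\ge L\log L+\log\log(2+\bar\Gamma)$, then the expected cost of Algorithm 1 at $\mu$ is optimal up to a universal factor.*

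For larger $\delta$, a gap remains between the two theorems, and a gap is unavoidable. Part (a) below shows that the lower bound is tight instance by instance. Part (b) shows that no single algorithm attains it on all instances.

**Proposition 2.**

*(a) Suppose $\epsilon\le1/8$ and the two largest move values lie in $[1/4,3/4]$. For every $\delta\le1/4$, some $(\epsilon,\delta)$-correct algorithm, depending on $\mu$, has $\mathbb E_\mu[\tau]=O(\Gamma(\mu)\log(1/\delta))$.*

*(b) For all $L\ge2$ and $\epsilon<g\le1/4$, there are a tree with $L$ leaves and instances $\mu^1,\dots,\mu^{L-1}\in[1/4,3/4]^L$ with $\Gamma(\mu^j)=O(1/g)$, such that every $(\epsilon,\delta)$-correct algorithm has $\max_j\mathbb E_{\mu^j}[\tau]=\Omega(L/g)$.*

As $\delta\to0$, the upper and lower bounds match exactly.

**Theorem 4.** *The following hold for every tree, every $\epsilon\in[0,1)$ and every $\mu$ with $\Delta_\star+\epsilon>0$.*

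*(a) For any family of $(\epsilon,\delta)$-correct algorithms and any $T<T^\star(\mu)$, we have $\mathbb P_\mu(\tau\le T\log(1/\delta))\to0$ as $\delta\to0$. In particular, $\liminf_{\delta\to0}\mathbb E_\mu[\tau]/\log(1/\delta)\ge T^\star(\mu)$.*

*(b) Algorithm 2 satisfies*
$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}=T^\star(\mu).$$

*(c) $\Gamma(\mu)/2\le T^\star(\mu)\le\Gamma(\mu)$.*

By parts (b) and (c), no valid lower bound has a coefficient above $\Gamma$. Theorem 3 is therefore at least as strong as the lower bound of HHZ, up to a constant, wherever theirs applies.

**Technical Novelty.** Two inequalities carry the analysis. The first is a quantum change-of-measure inequality that is additive over leaves and involves only expected query counts (Lemma EC.2). We prove it by moving the oracles along a complex curve and damping each query so that it remains a contraction. The second is a sharp Remez-type inequality for polynomials that peak at a given point (Lemma EC.6). It shows that the rates (2) add exactly over the leaves. Its proof uses analytic discs, in the spirit of the product property in pluripotential theory (Edigarian and Poletsky 1997).

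## 4. Examples

### 4.1. Complete Trees

Consider a complete $k$-ary tree of even depth $D$ with alternating labels. Every certificate has $k^{D/2}+(k-1)k^{D/2-1}\le2\sqrt L$ leaves. By Proposition 1 and Theorem 4, every instance has
$$T^\star(\mu)=O\big(\sqrt L/(\Delta_\star\vee\epsilon)\big).$$
If all means lie within $\epsilon>0$ of each other, the coefficient of $\log(1/\delta)$ in (1) is $L/\epsilon$. The improvement is then a factor of order at least $\sqrt L$.

### 4.2. Best Arm Identification

Take depth one and $\epsilon=0$. For two leaves with $\mu_2$ fixed and $\mu_1\downarrow\mu_2$,
$$
T^\star(\mu)\sim\frac{\Gamma(\mu)}2\sim\frac2{\pi(\theta_1-\theta_2)}\sim\frac{4\sqrt{\mu_2(1-\mu_2)}}{\pi(\mu_1-\mu_2)}.\tag{7}
$$
For one leaf of mean $\mu_1$ and $L-1$ leaves of mean $\mu_2<\mu_1$, as $L\to\infty$,
$$
T^\star(\mu)\sim\Gamma(\mu)\sim\frac L{I(\pi/2-\theta_2,\ \pi/2-\theta_1)}.\tag{8}
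$$
Both statements are proved in Appendix EC.3.4. They show that neither constant in Theorem 4(c) can be improved.

## 5. Conclusion and Limitations

The high-confidence query complexity of quantum MCTS is $T^\star(\mu)\log(1/\delta)$ on every instance, and formula (4) gives $T^\star$ within a factor of two. Some questions remain. At moderate confidence, (6) and Proposition 2(b) differ by logarithmic terms. We count only queries, and we do not claim that the plan in Algorithm 2 can be found efficiently. The exact constant refers to one-qubit oracles with controlled access; Algorithm 1 needs no controlled oracle calls. Finally, oracles that address leaves in superposition form a stronger model, to which our lower bounds do not apply.

## EC.1. Query Complexity Analysis

Write $\rho(x,\alpha)=x\log(x/\alpha)$. The identity $\sin^2(u+v)=\sin^2u+\sin^2v+2\sin u\sin v\cos(u+v)$ and the bound $\alpha(t)+\beta(t)\le\pi/2$ give
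$$
\alpha(1-\epsilon)=\beta(0)\le\alpha(t)+\beta(t).\tag{EC.1}
$$

*Proof of Lemma 2.* (a) All sines in (2) have arguments in $[0,\pi/2]$, and $x\le x+y-\alpha\le2x$. Hence
$$I(x,\alpha)\asymp\sqrt x\int_\alpha^x\sqrt{\frac{x-y}{y(y-\alpha)}}\,dy .$$
If $\alpha\ge x/8$, then $y\asymp x$, and the right side is $\asymp x-\alpha\asymp\rho(x,\alpha)$. If $\alpha<x/8$, it is at most $x\int_\alpha^x dy/\sqrt{y(y-\alpha)}\le x\log(4x/\alpha)$. Restricting to $y\le x/2$ shows that it is at least $(x/\sqrt2)\log(x/(2\alpha))$. Both bounds are $\asymp\rho(x,\alpha)$. Finally, $\log(x/\alpha)\ge1-\alpha/x$.

(b), (c) Substitute $y=\alpha+(x-\alpha)v$. The integrand becomes $\sqrt{(1-v)/v}$ times a continuous function of $(x,\alpha,v)$ that equals $1$ at $x=\alpha$. Since $\int_0^1\sqrt{(1-v)/v}\,dv=\pi/2$, this proves (c) and continuity for $0<\alpha<x$. Part (a) gives continuity at $0$ and $x$. ∎

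*Proof of Lemma 3.* Put $d=y-\alpha$. If $y\le200\alpha$, then $I(y,\alpha)\asymp d$. Estimate $x$ within $d/4$ with failure probability $\min(\zeta,\eta)$, and accept if the estimate exceeds $\alpha+d/3$. Lemma 1 gives all the assertions.

Now let $y>200\alpha$, and let $j$ be the largest odd integer with $jy\le\pi/2$. Then $jy>\pi/6$. With $j$ queries we prepare and measure $R(j\theta_\ell)|0\rangle$. Since $j$ is odd, one designated outcome has probability $\sin^2(jx)$. Repeat this
$$m=\Big\lceil64\log\frac1\eta+\frac{16\log(1/\zeta)}{\log(y/\alpha)}\Big\rceil$$
times, and accept if that outcome occurs at least $m/16$ times.

If $|x-y|\le d/4$, then $jx\in[\pi/8,5\pi/8]$ and $\sin^2(jx)>1/8$. By the Chernoff bound, rejection has probability at most $e^{-m/64}\le\eta$. If $x\le\alpha$, then $\sin^2(jx)\le4\alpha^2/y^2$. Acceptance then has probability at most $(64e\alpha^2/y^2)^{m/16}\le(\alpha/y)^{m/16}\le\zeta$. The number of queries is $jm\le2m/y$. ∎

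*Proof of Lemma 4.* Prepare the normalized state $\sum_kc_k|k\rangle$ on $\mathbb Z_N^L$. Apply the phases $|k\rangle\mapsto e^{ik\cdot\theta}|k\rangle$, take the Fourier transform, and measure. This gives the stated distribution with $Z_p=N^L\sum_k|c_k|^2$. The Cauchy–Schwarz inequality gives $Z_p\ge\|p\|^2$.

To implement $e^{ik_\ell\theta_\ell}$, write $k_\ell=2j+a$ with $a\in\{0,1\}$, so that $2|j|\le\deg_\ell p+1$. Prepare an ancilla in $|e_\pm\rangle$ according to the sign of $j$. Apply $R(2\theta_\ell)$ to it $|j|$ times by controlled gates, and undo the preparation. This produces the phase $e^{2ij\theta_\ell}$ with at most $\deg_\ell p+1$ queries.

Next apply $U_\ell$, controlled on $a$, to a fresh $|0\rangle$, and measure that qubit in the basis $|e_\pm\rangle$. Since $U_\ell|0\rangle=(e^{i\theta_\ell}|e_+\rangle+e^{-i\theta_\ell}|e_-\rangle)/\sqrt2$, this applies the phase $e^{\pm ia\theta_\ell}$ with a known sign. One controlled $R(2\theta_\ell)$ corrects a minus sign. Leaf $\ell$ is queried at most $\deg_\ell p+4$ times in all. ∎

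### EC.1.1. Proof of Theorem 1

Suppose that Algorithm 1 chooses a move that is not $\epsilon$-optimal in iteration $r$. Then some claim of its certificate is false, so $\alpha_\ell>x_\ell>0$ for some $\ell\in P$. The test at this leaf accepts with conditional probability at most $\zeta_r$. The total error is at most $\sum_r\zeta_r<\delta$.

Suppose that Algorithm 2 chooses a plan with $\theta\in K_s$. By a union bound over the sets of accepting runs, Step 3 returns $s$ with conditional probability at most $2^me^{-(b-2)m}\le e^{-(b-3)m}\le\delta/2$. Step 4 adds error at most $\delta/2$. ∎

### EC.1.2. Proof of Proposition 1

Let $s$ be an optimal move, and form $P$ by keeping an optimal child whenever one child is to be chosen. Put $t=V_{s_0}-(\Delta_\star+\epsilon)/2$.

If $\ell\in P$ lies under $s$, values are nondecreasing along its path. Hence $\mu_\ell-V_{s_0}\ge\Delta_\ell$, and $\mu_\ell-t\ge d_{\ell,\epsilon}/2$. For any other $\ell\in P$, values are nonincreasing along the path. Hence $V_{s_0}-\mu_\ell\ge\Delta_\ell\vee\Delta_\star$, and $t+\epsilon-\mu_\ell\ge d_{\ell,\epsilon}/2$.

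If $t\notin[0,1-\epsilon]$, replace it by the nearest endpoint. One group of claims then has price zero, and the margins of the other group grow. Since $\sin^2$ is $1$-Lipschitz, $x_\ell-\alpha_\ell\ge d_{\ell,\epsilon}/2$ whenever $\alpha_\ell>0$. Lemma 2(a) completes the proof. In particular, $\Gamma<\infty$. ∎

### EC.1.3. Proof of Theorem 2

We first find a cheap certificate with large margins. Take an optimal certificate $(s,t,P)$. Each $\ell\in P$ with $\alpha_\ell>0$ has $\rho(x_\ell,\alpha_\ell)\ge2c_1/\Gamma$ for a universal $c_1>0$. Put
$$g=\min\{c_1/\Gamma,\ \sqrt{(1-\epsilon)/2}\}\asymp1/\bar\Gamma .$$
Since $\rho(x,\alpha)\le2(x-\alpha)$ for $\alpha<x\le2\alpha$, these leaves satisfy $x_\ell-\alpha_\ell\ge\min(\alpha_\ell,g)$. Also, $\max(\alpha(t),\beta(t))\ge g$.

If both $\alpha(t)$ and $\beta(t)$ are at least $g/2$, all margins are at least $g/2$. Otherwise suppose $\alpha(t)<g/2$; the other case is symmetric. Replace $t$ by $0$. The claims under $s$ become free, and $\beta=\beta(t)$ grows to $\beta'\le\beta+g/2$ by (EC.1). Each remaining leaf has $x_\ell-\beta\ge g$, so $x_\ell-\beta'\ge g/2$. Furthermore,
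$$\log\frac{\beta'}\beta\le\frac g{2\beta}\le\frac12\min\Big\{1,\frac{x_\ell-\beta}\beta\Big\}\le\frac34\log\frac{x_\ell}\beta ,$$
so $\rho(x_\ell,\beta')\ge\rho(x_\ell,\beta)/4$. In all cases we obtain a certificate of price $O(\Gamma)$ in which $x_\ell-\alpha_\ell\ge g/2$ whenever $\alpha_\ell>0$.

Suppose that $\gamma_r\le g/10$ and that all estimates in iteration $r$ are within $\gamma_r$. The leaves of this certificate with $\alpha_\ell>0$ then satisfy
$$\widehat x_\ell-\alpha_\ell\ge\tfrac45(x_\ell-\alpha_\ell)\ge4\gamma_r .$$
By concavity of the logarithm, $\rho(\widehat x_\ell,\alpha_\ell)\ge\frac{16}{25}\rho(x_\ell,\alpha_\ell)$. The certificate is therefore admissible for all $r\ge r_0$, where $2^{r_0}=O(\bar\Gamma)$.

On the same event, every admissible certificate has $|x_\ell-\widehat x_\ell|\le(\widehat x_\ell-\alpha_\ell)/4$ at its tested leaves. By Lemmas 1 and 3, each iteration $r\ge r_0$ stops with conditional probability at least $1-2L\eta=7/8$.

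Whatever the estimates are, iteration $r$ makes $O(2^r[L\log L+\log(2r^2/\delta)])$ queries. Iteration $r_0+k$ is reached with probability at most $8^{-k}$. Summing gives (6).

If $\epsilon\le1/2$, every certificate contains a leaf with $\alpha_\ell\ge1/2$, whose price is $\Omega(1)$ by Lemma 2(a). Hence $\Gamma=\Omega(1)$ and $\bar\Gamma=O(\Gamma)$. ∎

## EC.2. Query Complexity Lower Bound

Write $U_\ell=R(\theta_\ell)D_\ell$. We keep the matrices $D_\ell$ fixed in all alternatives and absorb them into the algorithm. A query at angle $\lambda_\ell$ is then diagonal in a fixed orthonormal basis, with entries in $\{1,e^{\pm i\lambda_\ell}\}$.

Keep all discarded registers. Each transcript $\omega$ of measurement outcomes then has an unnormalized state $\psi_\omega$, obtained by applying query matrices and fixed measurement operators to a fixed vector. Its probability is $\|\psi_\omega\|^2$.

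We use the three-lines theorem in the following form (Ransford 1995). Let $v$ be upper semicontinuous and bounded above on the strip $0\le\operatorname{Re}z\le1$, and subharmonic inside it. If $v\le0$ on the left edge and $v\le\Lambda$ on the right edge, then $v(z)\le\Lambda\operatorname{Re}z$.

### EC.2.1. A Quantum Change-of-Measure Inequality

The first lemma is a form of the hybrid argument of Bennett et al. (1997).

**Lemma EC.1.** *Replace each query to leaf $\ell$ by a contraction at operator distance at most $e_\ell$ from it, and let $\psi'_\omega$ be the resulting vectors. For any finite set $\mathcal F$ of terminal transcripts, the weight $q'=\sum_{\omega\in\mathcal F}\|\psi'_\omega\|^2$ satisfies $q'\le1$ and*
$$|q'-\mathbb P_\mu(\mathcal F)|\le2\sum_\ell e_\ell\,\mathbb E_\mu[N_\ell].$$

*Proof.* Measurements preserve the total squared norm and contractions do not increase it, so $q'\le1$. Let $q_k$ be the weight of $\mathcal F$ when only the queries after the $k$th are replaced. Then $q_0=q'$, and $q_k=\mathbb P_\mu(\mathcal F)$ for large $k$.

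Consider a partial transcript $\omega$ that is about to make the $k$th query, to a leaf $\ell$. The remaining computation assigns to a vector $\phi$ the weight $\langle\phi,E_\omega\phi\rangle$, for an operator $0\le E_\omega\le1$. Replacing the $k$th query changes this weight by at most $2e_\ell\|\psi_\omega\|^2=2e_\ell\mathbb P_\mu(\omega)$. Sum over $\omega$ and $k$. ∎

A *box* is specified by a leaf set $Q$ and, for each $\ell\in Q$, a choice $x_\ell(\lambda)\in\{\lambda_\ell,\pi/2-\lambda_\ell\}$ and a number $\alpha_\ell\in(0,\pi/2)$. It is the set
$$\mathcal B=\{\lambda\in(0,\pi/2)^L:\ x_\ell(\lambda)<\alpha_\ell\text{ for all }\ell\in Q\}.$$
For weights $w_\ell\ge0$, put $I_w(\mathcal B)=\sum_{\ell\in Q}w_\ell I(x_\ell,\alpha_\ell)$, where $x_\ell=x_\ell(\theta)$.

**Lemma EC.2.** *Let $\mathcal E$ be a set of terminal transcripts with $\mathbb P_\mu(\mathcal E)\ge1/2$. Suppose that $\mathbb P_\lambda(\mathcal E)\le\delta\le1/4$ for all $\lambda$ in a box $\mathcal B$. Then the weights $w_\ell=\mathbb E_\mu[N_\ell]$, if finite, satisfy $I_w(\mathcal B)=\Omega(\log(1/\delta))$.*

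*Proof.* Let $Q^+=\{\ell\in Q:x_\ell>\alpha_\ell\}$. Put $\rho_\ell=\rho(x_\ell,\alpha_\ell)$ and $S=\sum_{\ell\in Q^+}w_\ell\rho_\ell$. For $\ell\in Q^+$, define $b_\ell$ and $\kappa_\ell$ by
$$b_\ell=\min\{x_\ell,\ 2(x_\ell-\alpha_\ell)\},\qquad b_\ell(1-2e^{-\kappa_\ell})=x_\ell-\alpha_\ell .$$
If $\alpha_\ell\ge x_\ell/2$, then $\kappa_\ell=\log4$. Otherwise $\kappa_\ell=\log(2x_\ell/\alpha_\ell)$. In both cases $b_\ell\kappa_\ell\le3\rho_\ell$.

For complex $z$, put $v_\ell(z)=1-e^{-\kappa_\ell z}$ and define $\lambda(z)$ by
$$x_\ell(\lambda(z))=x_\ell-b_\ell v_\ell(z)^2\quad(\ell\in Q^+),\qquad\lambda_\ell(z)=\theta_\ell\quad(\ell\notin Q^+).$$
Replace each query to $\ell\in Q^+$ by the query matrix at the complex angle $\lambda_\ell(z)$, multiplied by the scalar $e^{-2b_\ell v_\ell(z)}$.

If $\operatorname{Re}z\ge0$, then $|1-v_\ell|\le1$, which means $|v_\ell|^2\le2\operatorname{Re}v_\ell$. Therefore $|\operatorname{Im}\lambda_\ell(z)|\le2b_\ell\operatorname{Re}v_\ell$, and the replaced query is a contraction.

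Fix a finite $\mathcal F\subset\mathcal E$ and let $q(z)$ be its weight. This is the squared norm of an entire vector-valued function, so $\log q$ is subharmonic. By Lemma EC.1, $q\le1$ on the closed right half-plane.

For real $z\ge1$, we have $1-2e^{-\kappa_\ell}<v_\ell^2<1$, so $\lambda(z)$ lies in the closure of $\mathcal B$. The scalar factors are at most $1$, and $\mathbb P_\lambda(\mathcal F)$ is continuous in $\lambda$. Hence $q(z)\le\delta$ on $[1,\infty)$.

The map $z\mapsto\sin(\pi z/2)$ sends the strip into the closed right half-plane and its right edge into $[1,\infty)$. The three-lines theorem gives $q(\sin(\pi u/2))\le\delta^u$ for $u\in[0,1]$. Take $u=\log4/\log(1/\delta)$ and $\sigma=\sin(\pi u/2)$. Then $q(\sigma)\le1/4$.

At $z=\sigma$, a replaced query differs from the true one by at most
$$2b_\ell v_\ell+b_\ell v_\ell^2\le3b_\ell\kappa_\ell\sigma\le9\rho_\ell\sigma .$$
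Lemma EC.1 gives $\mathbb P_\mu(\mathcal F)\le1/4+18\sigma S$. Letting $\mathcal F$ increase to $\mathcal E$, we obtain
$$S\ge\frac1{72\sigma}\ge\frac{\log(1/\delta)}{36\pi\log4}.$$
Finally, $I_w(\mathcal B)\asymp S$ by Lemma 2(a). ∎

### EC.2.2. Lower Bound Analysis

Every allocation of queries leaves some box of alternatives weakly tested. The induction below is the width–length inequality of Duffin (1962) for series-parallel networks. It also underlies the recursion of Nameki et al. (2026).

**Lemma EC.3.** *Let $w_\ell\ge0$ have finite sum $W$.*

*(a) For every move $s$, there is a box $\mathcal B\subset K_s$ with $I_w(\mathcal B)\le2W/\Gamma$.*

*(b) There are a move $s'$ and a box $\mathcal B\subset\bigcap_{s\ne s'}K_s$ with $I_w(\mathcal B)\le4W/\Gamma$.*

*Proof.* Fix $t\in(0,1-\epsilon)$, and let $w(v)$ be the total weight of the leaves under $v$. We claim that each node $v$ has an upper proof set $Q_v$ and a lower proof set $Q'_v$ with
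$$
\sum_{\ell\in Q_v}w_\ell I(\theta_\ell,\alpha(t))\le\frac{w(v)}{A_v(t)},\qquad\sum_{\ell\in Q'_v}w_\ell I(\tfrac\pi2-\theta_\ell,\beta(t))\le\frac{w(v)}{B_v(t)}.\tag{EC.2}
$$
At a leaf, both are equalities. For the first inequality at a MAX node, take the union of the children's sets and use $A_v\le A_c$. At a MIN node, take the set of a child that minimizes $w(c)/A_c$, and use
$$\min_c\frac{w(c)}{A_c}\le\frac{\sum_cw(c)}{\sum_cA_c}.\tag{EC.3}$$
This also holds when some $A_c$ is infinite. The second inequality is symmetric.

The constraints $\lambda_\ell<\alpha(t)$ on $Q_v$ force $V_v<t$. The constraints $\pi/2-\lambda_\ell<\beta(t)$ on $Q'_v$ force $V_v>t+\epsilon$.

(a) We have $A_s(0)=0$. Since all $B_v(1-\epsilon)$ vanish, (4) gives $A_s(1-\epsilon)\ge\Gamma$. By continuity, some $t\in(0,1-\epsilon)$ has $A_s(t)=\Gamma/2$. Then $\sum_{s'\ne s}B_{s'}(t)\ge\Gamma/2$ by (4). As in (EC.3), some $s'\ne s$ has $w(s')/B_{s'}(t)\le2(W-w(s))/\Gamma$. The box on $Q_s\cup Q'_{s'}$ has the required properties.

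(b) In the same way, choose $t$ with $\min_sA_s(t)=\Gamma/2$. The argument in (a), applied to a minimizing move, gives $s'$ with $w(s')/B_{s'}(t)\le2W/\Gamma$. Use the box on $Q'_{s'}\cup\bigcup_{s\ne s'}Q_s$. By (EC.2), the sets $Q_s$ contribute at most $2W/\Gamma$ in total. ∎

*Proof of Theorem 3.* We may assume $W=\mathbb E_\mu[\tau]<\infty$. Put $w_\ell=\mathbb E_\mu[N_\ell]$. If some move $s$ is returned with probability at least $1/2$, take $\mathcal E=\{\widehat s=s\}$ and the box of Lemma EC.3(a). Otherwise take the move $s'$ and the box of Lemma EC.3(b), and let $\mathcal E$ be the event that a move other than $s'$ is returned.

In both cases $\mathbb P_\mu(\mathcal E)\ge1/2$, and $\mathcal E$ is an error at every point of the box. Lemma EC.2 gives $4W/\Gamma=\Omega(\log(1/\delta))$. ∎

### EC.2.3. Proof of Proposition 2

(a) Take an optimal certificate $(s,t,P)$ at $\mu$. Its price is finite, so its claims hold at $\mu$. Hence $t\le3/4$ and $t+\epsilon\ge1/4$. Both $t$ and $1-\epsilon-t$ are thus at least $1/8$, and $I(x_\ell,\alpha_\ell)\asymp x_\ell-\alpha_\ell$ on $P$.

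Build the numbers $x_\ell$ for this $\mu$ into the algorithm. For each $\ell\in P$ in turn, run $\mathrm{Test}(\ell,\alpha_\ell,x_\ell,\delta2^{-r-1},1/4)$ for $r=1,2,\dots$ until it accepts. Then return $s$.

On any instance, a given false claim is ever accepted with probability at most $\delta/2$. At $\mu$, each attempt succeeds with probability at least $3/4$, so the expected cost is $O(\Gamma\log(1/\delta))$. To ensure stopping on other instances, alternate queries with Algorithm 1 at error $\delta/2$.

(b) Give the root two moves: a leaf $s_1$ of mean $1/2$, and a MIN node with $L-1$ leaves. Under $\mu^0$, these leaves all have mean $1/2+g$. Under $\mu^j$, the $j$th is lowered to $1/2-g$. The certificate $(s_1,1/2-g/2,\{s_1,j\})$ shows that $\Gamma(\mu^j)=O(1/g)$.

Let $T=\max_{j\ge1}\mathbb E_{\mu^j}[\tau]$, assumed finite, and abort the algorithm before it exceeds $4T$ queries. It then returns $s_1$ with probability at least $1/2$ under every $\mu^j$ with $j\ge1$, and at most $1/4$ under $\mu^0$. Under $\mu^0$, some leaf $j$ receives at most $4T/(L-1)$ expected queries. Its angles under $\mu^0$ and $\mu^j$ differ by $\arcsin(2g)\le\pi g$. Lemma EC.1, applied to increasing finite sets of transcripts, gives $1/4\le8\pi gT/(L-1)$. ∎

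## EC.3. The Exact Asymptotic Complexity

In the limits below, the tree, $\epsilon$ and $\mu$ are fixed. Put $F(y)=\prod_\ell\cos^2(y_\ell/2)$. It has degree $L$, and its only maximum on $[-\pi,\pi]^L$ is $F(0)=1$.

### EC.3.1. Stability of the Extremal Problem

Let $K_s^h=K_s+[-h,h]^L$ and $\varphi(h)=8(h/(1-\epsilon))^{1/4}$.

**Lemma EC.4.** *For $0<h\le(1-\epsilon)/2$, every trigonometric polynomial satisfies $\|p\|_{K_s^h}\le e^{\varphi(h)\deg p}\|p\|_{K_s}$.*

*Proof.* First let $f$ have one variable and degree $n$. Let $0<a\le\pi/4$ and $|x|\le(1+2\xi)a$. The even function $|f(x)|^2+|f(-x)|^2$ is an algebraic polynomial of degree at most $4n$ in $X=\sin(x/2)/\sin(a/2)$, and $|X|\le1+2\xi$.

By the extremal property of Chebyshev polynomials, a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded at such $X$ by $\cosh(D\operatorname{arccosh}(1+2\xi))\le e^{2D\sqrt\xi}$. Thus $|f(x)|^2\le2e^{8n\sqrt\xi}\|f\|^2_{[-a,a]}$. Applying this to powers of $f$ removes the factor $2$:
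$$|f(x)|\le e^{4n\sqrt\xi}\,\|f\|_{[-a,a]}.\tag{EC.4}$$

Now let $\lambda\in K_s$. There are $s'\ne s$ and $t\in(0,1-\epsilon)$ with $V_s<t$ and $V_{s'}>t+\epsilon$ at $\lambda$. So $\lambda$ lies in a box $\mathcal B(t)$ built, as in Lemma EC.3, on an upper proof set of $s$ and a lower proof set of $s'$. Keep these sets and replace $t$ by the nearest $t'\in[h,1-\epsilon-h]$. The box $\mathcal B(t')$ lies in $K_s$, and all its sides have length at least $\sqrt h$.

By (EC.1), any side that shrinks does so by at most $\arcsin\sqrt h\le\frac\pi2\sqrt h$. Such a side still has length at least $\sqrt{(1-\epsilon)/2}$. Put $\xi=4\sqrt{h/(1-\epsilon)}$. For each point of $\lambda+[-h,h]^L$, the distance from each coordinate to the corresponding side of $\mathcal B(t')$ is then at most $\xi$ times the length of that side. Apply (EC.4) one coordinate at a time. ∎

**Lemma EC.5.** *Fix a move $s$ and $T>0$. Suppose that along a sequence $M\to\infty$ there are trigonometric polynomials $q_M$ and points $\theta^M\to\theta$ with*
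$$\deg q_M\le2TM+o(M),\quad\|q_M\|\le e^{o(M)},\quad|q_M(\theta^M)|\ge e^{-o(M)},\quad\|q_M\|_{K_s}\le e^{-M+o(M)}.$$
*Then $T^\star(\mu)\le T$.*

*Proof.* Choose positive integers $m=o(M)$ with $\log(\|q_M\|/|q_M(\theta^M)|)=o(m)$. Put $G(\lambda)=q_M(\lambda)F(\lambda-\theta^M)^m$, and let $|G|$ attain its maximum at $\theta^M+y$ with $y\in[-\pi,\pi]^L$. Then $F(y)^m\ge|q_M(\theta^M)|/\|q_M\|$, so $F(y)\to1$ and $y\to0$.

The polynomial $p(\lambda)=G(\lambda+\theta^M+y-\theta)/\|G\|$ has $|p(\theta)|=\|p\|=1$ and degree at most $2TM+o(M)$. The shift tends to zero and $\|G\|\ge e^{-o(M)}$. Lemma EC.4 therefore gives $\|p\|_{K_s}\le e^{-M+o(M)}$. Insert $p$ into (5). ∎

### EC.3.2. Proof of Theorem 4(a) and (b)

(a) We may take $T>0$. Put $M=\log(1/\delta)$, and suppose that $\mathbb P_\mu(\tau\le TM)$ stays above a positive constant along a sequence $\delta\to0$. There are at most $L(TM+1)^L$ pairs of a move $s$ and a count vector $n$ with $\sum_\ell n_\ell\le TM$. For one such pair, the function
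$$q_M(\lambda)=\mathbb P_\lambda(\widehat s=s,\ N_\ell=n_\ell\text{ for all }\ell)$$
satisfies $q_M(\theta)\ge e^{-o(M)}$. Pass to a subsequence on which $s$ is constant.

As in Beals et al. (2001), each query raises the degree of the amplitudes in its own variable by at most one. Hence $q_M$ is a trigonometric polynomial with $\deg_\ell q_M\le2n_\ell$. It is a probability for every real $\lambda$, and it is at most $\delta$ on $K_s$. Lemma EC.5 gives $T^\star\le T$, a contradiction.

(b) Part (c), proved independently below, shows that $T^\star<\infty$. Fix $T>T^\star$. We first construct a plan with cost below $T$ and $q(\theta)>1-1/b$.

Choose $s$ and $p$ in (5) with ratio below $T$, and put $D=\deg p$. Choose $h>0$ so small that $E=\log(1/\|p\|_{K_s})-\varphi(h)D$ is positive and $D/(2E)<T$. Consider the Fourier test with parameters $(p_j,h)$, where
$$p_j(\lambda)=p(\lambda)^jF(\lambda-\theta)^{\lceil\sqrt j\rceil}.$$
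Here $Z_{p_j}\ge1$, $N=O(j)$ and $n\le jD+o(j)$. By Lemma EC.4, $q\le N^Le^{-2jE}$ on $K_s$, so we may take $b=\lfloor2jE-L\log N\rfloor$. Also,
$$1-q(\theta)\le N^L\cos^{4\sqrt j}(h/2)=o(1/j).$$
A sufficiently large $j$ gives the required plan. Fix it.

Now let $M=\log(2/\delta)\to\infty$. Step 1 of Algorithm 2 makes $o(M)$ queries, and all its estimates are accurate with probability at least $1-1/M$. On that event, the fixed plan is eligible for large $M$, because $q$ is continuous.

The chosen plan then has cost below $T$, so Step 3 makes at most $TM+M^{1/3}$ queries. Each run rejects with probability at most $1/b$. By Chebyshev's inequality, more than $2m/b$ runs reject with probability at most $b/m\le M^{-1/3}$.

Off that event, Step 3 makes $O(M^{4/3})$ queries, which contributes $o(M)$ to the expectation. Step 4 is reached with probability $o(1)$ and has expected cost $O(M)$ by Theorem 2. Thus $\mathbb E_\mu[\tau]\le TM+o(M)$. Let $T\downarrow T^\star$ and use part (a). ∎

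### EC.3.3. A Sharp Remez-Type Inequality

**Lemma EC.6.**

*(a) Let $0<\alpha_\ell<x_\ell\le\pi$ for all $\ell$, and let $p$ be a trigonometric polynomial with $|p(x)|=\|p\|=1$. Then*
$$\|p\|_{\prod_\ell[0,\alpha_\ell]}\ge\exp\Big(-\frac12\sum_\ell I(x_\ell,\alpha_\ell)\deg_\ell p\Big).$$

*(b) For $0<\alpha<x\le\pi$, there are one-variable trigonometric polynomials $f_n$ of degree $n$ and points $x^{(n)}\to x$ with*
$$\|f_n\|\le e^{o(n)},\qquad|f_n(x^{(n)})|\ge e^{-o(n)},\qquad\|f_n\|_{[0,\alpha]}\le e^{-nI(x,\alpha)/2+o(n)}.$$

*Proof.* We construct a potential for one pair $(x,\alpha)$ and use it in both parts. Translate the variable by $\alpha/2$, and put $a=\alpha/2$ and $a'=x-\alpha/2$, so that $0<a<a'<\pi$. Modulo $2\pi$, let $E=[-a,a]$ and $E'=[a',2\pi-a']$. Call $(a,a')$ and $(-a',-a)$ the gaps. For $\operatorname{Im}z>0$, define
$$g(z)=\sqrt{\frac{\cos z-\cos a'}{\cos z-\cos a}},\qquad u(z)=\operatorname{Im}\int_{a'}^zg .$$

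The ratio under the root lies in $(-\infty,0]\cup\{\infty\}$ only when $\cos z\in[\cos a',\cos a]$, which forces $z$ to be real. The principal root $g$ is therefore analytic and $2\pi$-periodic, with $\operatorname{Re}g>0$. Moreover $g=1+O(e^{-\operatorname{Im}z})$ at infinity, so its integral over a period is $2\pi$.

The boundary singularities of $g$ are integrable. Its boundary values are real on $E\cup E'$, equal to $i|g|$ on $(a,a')$, and equal to $-i|g|$ on $(-a',-a)$. The product formula for differences of cosines gives $\int_a^{a'}|g|=I(x,\alpha)/2$.

Extend $u$ to $\mathbb C$ by continuity and by $u(\bar z)=u(z)$. It has three properties:

1. It is continuous and $2\pi$-periodic, and $u(z)=|\operatorname{Im}z|+O(1)$.
2. It equals $0$ on $E'$ and $-I(x,\alpha)/2$ on $E$, and it is nonpositive on $\mathbb R$.
3. It is harmonic off $E\cup E'$, since its normal derivative $\operatorname{Re}g$ vanishes on the gaps.

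(a) Let $\operatorname{dn}$ be the Jacobi elliptic function with complementary modulus $k'=\tan(a/2)/\tan(a'/2)$ and real quarter period $\mathsf K$. We use its standard mapping properties (Akhiezer 1990). It is even, meromorphic and real on the real axis, with $\operatorname{dn}0=1$. It maps the line $\operatorname{Re}z=0$ onto $\{X\in\mathbb R:|X|\ge1\}\cup\{\infty\}$ and the line $\operatorname{Re}z=\mathsf K$ onto $[-k',k']$. It maps the open strip between these lines into the complement of these two sets.

The coordinate $\tan(z/2)$ identifies $\mathbb C/2\pi\mathbb Z$ with the Riemann sphere minus $\pm i$. Define $\phi$ on the strip $0\le\operatorname{Re}z\le1$ by
$$\tan(\phi(z)/2)=\tan(a'/2)\operatorname{dn}(\mathsf Kz).$$
Off a discrete set of interior points, $\phi$ is analytic with values in $\mathbb C/2\pi\mathbb Z$. It maps the left edge to $E'$, the right edge to $E$, and the interior into the complement of $E\cup E'$. For real $\sigma\to0$, the value $\phi(\sigma)$ is real and equals $a'+O(\sigma^2)$.

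Carry out this construction in every coordinate, with $p$ written in the translated variables. Put $n_\ell=\deg_\ell p$ and
$$v(z)=\log\big|p\big((\phi_\ell(z))_\ell\big)\big|-\sum_\ell n_\ell\,u_\ell(\phi_\ell(z)).$$
By property 3, $v$ is subharmonic in the open strip off a discrete set. At a complex point $\lambda$, $|p(\lambda)|$ is at most a constant times $\exp(\sum_\ell n_\ell|\operatorname{Im}\lambda_\ell|)$. Property 1 thus shows that $v$ is bounded above, so its isolated singularities are removable.

By property 2, $v\le0$ on the left edge. On the right edge,
$$v\le\Lambda:=\log\|p\|_{\prod_\ell E_\ell}+\frac12\sum_\ell n_\ell I(x_\ell,\alpha_\ell).$$
The three-lines theorem gives $v(\sigma)\le\sigma\Lambda$ for $\sigma\in(0,1)$. On the other hand, $u_\ell\le0$ on $\mathbb R$ and $|p|=1$ at $(a'_\ell)_\ell$, so $v(\sigma)\ge-O(\sigma^2)$. Letting $\sigma\downarrow0$ yields $\Lambda\ge0$.

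(b) We discretize $u$ in the usual way (Saff and Totik 1997). As a function of $e^{iz}$, $g$ is analytic in the unit disc, has positive real part, and equals $1$ at the origin. Herglotz's theorem gives a probability measure $\nu$ on the circle with $g(z)=i\int\cot\frac{z-\xi}2\,d\nu(\xi)$. This measure is supported on $E\cup E'$, since $\operatorname{Re}g$ vanishes continuously on the gaps. Integrating, we obtain
$$u(z)=c_0+2\int\log\Big|\sin\frac{z-\xi}2\Big|\,d\nu(\xi)$$
in the upper half-plane and on the gaps, for a constant $c_0$.

For each $n$, choose $2n$ points $\xi_j\in E\cup E'$ so that their empirical measures converge weakly to $\nu$. Then
$$f_n(z)=e^{nc_0}\prod_{j=1}^{2n}\sin\frac{z-\xi_j}2$$
is a trigonometric polynomial of degree $n$. The functions $\frac1n\log|f_n|$ converge to $u$ pointwise on the gaps and uniformly on each line $\operatorname{Im}z=y>0$.

For real $z$, we have $|f_n(z)|\le|f_n(z+iy)|$. By continuity and periodicity of $u$, it follows that $\frac1n\log|f_n|\le u+o(1)$ uniformly on $\mathbb R$. Property 2 now gives both upper bounds. Since $u(a')=0$, the lower bound holds at points of $(a,a')$ that tend to $a'$ slowly enough. ∎

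### EC.3.4. Proof of Theorem 4(c) and the Examples

*Lower bound.* Let $s$ and $p$ be feasible in (5). Apply Lemma EC.3(a) with $w_\ell=\deg_\ell p$ to obtain a box $\mathcal B\subset K_s$ on a leaf set $Q$. Freeze at $\theta_\ell$ all coordinates outside $Q$, and also those with $x_\ell\le\alpha_\ell$. Lemma EC.6(a) in the remaining coordinates, together with continuity of $p$, gives
$$2\log\frac1{\|p\|_{K_s}}\le I_w(\mathcal B)\le\frac{2\deg p}\Gamma .$$
Thus $T^\star\ge\Gamma/2$.

*Upper bound.* Take an optimal certificate $(s,t,P)$. For each $\ell\in P$ with $\alpha_\ell>0$, let $f_\ell$ be the polynomial of Lemma EC.6(b) for $(x_\ell,\alpha_\ell)$ with degree $\lceil2M/I(x_\ell,\alpha_\ell)\rceil$. Put $q_M(\lambda)=\prod_\ell f_\ell(x_\ell(\lambda))$. Its degree is $2\Gamma M+O(1)$, its norm is at most $e^{o(M)}$, and its modulus is at least $e^{-o(M)}$ at points tending to $\theta$.

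At any $\lambda\in K_s$, some claim fails, so one factor is at most $e^{-M+o(M)}$. Lemma EC.5 gives $T^\star\le\Gamma$. ∎

*Proof of (7).* Put $\Delta=\theta_1-\theta_2$. A certificate of finite price has margins $d$ and $\Delta-d$ with $0<d<\Delta$. Lemma 2(c) gives $\Gamma\sim4/(\pi\Delta)$, and we have just shown $T^\star\ge\Gamma/2$.

For the other direction, take $f_n$ from Lemma EC.6(b) with $(x,\alpha)=(\pi/2+\Delta,\pi/2)$ and $n=\lceil2M/I(x,\alpha)\rceil$. The polynomial $f_n(\lambda_1-\lambda_2+\pi/2)$ has degree $2n$, and its argument lies in $[0,\pi/2]$ wherever leaf 1 is not optimal. Lemma EC.5 gives $T^\star\le2/I(\pi/2+\Delta,\pi/2)\sim2/(\pi\Delta)$. Finally, $\mu_1-\mu_2\sim2\sqrt{\mu_2(1-\mu_2)}\,\Delta$. ∎

*Proof of (8).* Put $I_0=I(\pi/2-\theta_2,\pi/2-\theta_1)$. Only the best leaf $s$ admits a feasible $p$ in (5). Raising any one other angle above $\theta_1$ gives a point of $K_s$. Lemma EC.6(a) in that variable yields $I_0\deg_\ell p\ge2\log(1/\|p\|_{K_s})$. Summing over the other leaves gives $T^\star\ge(L-1)/I_0$.

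Conversely, each fixed $t\in(\mu_2,\mu_1)$ in (4) gives $\limsup_{L\to\infty}\Gamma/L\le1/I(\pi/2-\theta_2,\beta(t))$. Let $t\uparrow\mu_1$ and use $T^\star\le\Gamma$. ∎
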